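\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf X}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\tc}{\theta^\circ}

\title{Sharp Dimension Thresholds for the Group Bridge Estimator in the Multivariate Multinomial Logit Model with Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clinical studies often record many correlated categorical outcomes together with a long list of risk factors. Kim, Xiao, An and Lu (2026) fit a multivariate multinomial logit model to such data by composite likelihood with a group bridge penalty. They derive selection consistency and a limit law when the active part of the model is fixed and the total number of parameters satisfies $d_n^4/n\to0$. This excludes a growing number $K$ of outcomes, because each covariate carries $m\asymp K^2$ coefficients. In this paper, we prove both conclusions for every global minimizer of the same objective. The numbers of outcomes and of active covariates may diverge, and the number of candidate covariates may be exponentially large. We then find how fast $m$ can grow. For the bridge exponent $1/2$ and boundedly many active covariates, under signal and moment conditions, the limit law holds when $m^{5/3}/n\to0$, and it reduces to the centered normal law when $m^3/n\to0$. An explicit model shows that neither condition can be weakened, even by a logarithmic factor.
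\end{abstract}

\section{Introduction}
Patients who survive a trauma are commonly assessed on many symptoms at once, and the symptoms tend to occur together. A joint model for these outcomes can reveal risk factors that they share. Kim et al.\ (2026) use a multivariate multinomial logit model in which each covariate may modify every main effect and every pairwise association. They estimate it by composite likelihood and select covariates with a group bridge penalty. Their main theorem states that inactive covariates are removed, and that the remaining coefficients converge in law to the minimizer of a penalized Gaussian criterion. It requires $d_n^4/n\to0$ and a fixed set of active parameters. The number of outcomes is therefore fixed, and there must be fewer than $n^{1/4}$ covariates.

The group bridge penalty and its limit law are due to Huang et al.\ (2009), who build on Knight and Fu (2000). Huang et al.\ (2014) treat the Cox model. These limit laws also concern a fixed active set, and the review of Huang et al.\ (2012) points out the lack of theory for more groups than observations. For other estimators, Liu et al.\ (2025) prove oracle properties of iterative thresholding in the double sparse linear model, assuming that every nonzero coefficient is large enough to detect. For categorical outcomes, Cheng et al.\ (2014) study selection by the lasso, Zhao et al.\ (2024) give error bounds for a penalized full likelihood, and Roach et al.\ (2025) give normal limits in fixed dimension. The general theory of estimating equations yields normal limits when the squared dimension is $o(n)$ (Portnoy, 1988; Gauss and Nagler, 2024), and in general a bias correction is needed beyond that range (Lin et al., 2024). None of these results describes the group bridge estimator when the active groups themselves grow.

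Growing groups create a conflict. The penalty must be strong enough to remove $m$ noisy coefficients at once, yet it then distorts all $m$ coefficients of each active covariate. We determine when these two demands are compatible. For the exponent $\gamma=1/2$ used by Kim et al.\ (2026), their limit law extends to $m^{5/3}=o(n)$ and no further. This range goes past the quadratic barrier without any change to the estimator. Our conditions are stated in terms of the covariates and the association strengths, and we derive the curvature of the composite likelihood from them.

Several proof devices are borrowed. Comparing a global minimizer with the oracle estimator follows Zhang and Zhang (2012). The variance bound for the score is in the spirit of Chatterjee (2007), and the curvature bound uses the small-ball method of Mendelson (2015). Random rounding combined with code lengths comes from Barron et al.\ (2008). Our Gaussian coupling adapts the argument of Zhai (2018) to sub-exponential vectors.

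Section \ref{sec:model} describes the model, and Section \ref{sec:methods} presents the penalty, the asymptotic properties and the choice of the tuning parameter. Section \ref{sec:sharp} shows that the thresholds are sharp, and Section \ref{sec:conc} concludes.

\section{Model}\label{sec:model}
We first recall the conditional specification of the model and then write its composite likelihood in matrix form.

\subsection{Multivariate Multinomial Model}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $X=(X_0,\dots,X_p)^T$ with $X_0=1$, and $Y=(Y_1,\dots,Y_K)$ with $Y_k\in\{1,\dots,J_k\}$ and $K,J_k\ge2$. Given $X$, the law of $Y$ is the pairwise Markov field with
\[
P(Y_k=j\mid Y_{-k},X)=\frac{\exp(Z_{k,j})}{\sum_{h}\exp(Z_{k,h})},\qquad
Z_{k,j}=\sum_{g=0}^pX_g\Big(\theta_{g;k,j}+\sum_{l\ne k}\theta_{g;kl,jY_l}\Big).
\]
The $\theta_{g;k,j}$ are main effects, and the $\theta_{g;kl,jh}=\theta_{g;lk,hj}$ are associations. Any parameter that involves category 1 is zero. The free parameters of covariate $g$ form a group $\theta_g\in\mathbb R^m$, where
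\[
m=\sum_k(J_k-1)+\sum_{k<l}(J_k-1)(J_l-1).
\]
There are $d_n=(p+1)m$ parameters in all. We write $\tc$ for the true value, and set
\[
S=\{0\}\cup\{g\ge1:\tc_g\ne0\},\quad s=|S|\ge2,\quad d_1=sm,\quad b_n=\min_{g\in S\setminus\{0\}}\|\tc_g\|_1 .
\]
All of these may depend on $n$. Subvectors such as $u_S$ are padded with zeros when needed.

\subsection{Matrix Formulation}
Let $\X_k$ be the matrix with $\X_k\theta=(Z_{k,2},\dots,Z_{k,J_k})^T$, and let $y_k$ collect the indicators of $Y_k=2,\dots,J_k$. With $A(z)=\log(1+\sum_je^{z_j})$, the negative composite log-likelihood is
\[
L^c(\theta)=\sum_{i=1}^n\sum_{k=1}^K\{A(\X_{ik}\theta)-y_{ik}^T\X_{ik}\theta\}.
\]
The residuals, the gradient for one subject and the expected Hessian are
\[
\xi_k=y_k-\nabla A(\X_k\tc),\qquad U=-\sum_k\X_k^T\xi_k,\qquad H=\sum_kE\{\X_k^T\nabla^2A(\X_k\tc)\X_k\}.
\]
Let $W_n=n^{-1/2}\sum_iU_i$ and $\Sigma=\operatorname{var}(U_S)$, and let $H_S$ be the block of $H$ for the groups in $S$. We measure errors by $\|u\|_H=(u^THu)^{1/2}$. Under the conditions below, this norm is equivalent to the Euclidean norm $|u|$ when $K$ is fixed.

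\section{Methods}\label{sec:methods}
\subsection{Group Bridge Penalty}
Fix $0<\gamma<1$. With the group weights $m^{1-\gamma}$ chosen by Kim et al.\ (2026), the objective is
\[
Q(\theta)=L^c(\theta)+\lambda_nm^{1-\gamma}\sum_{g=1}^p\|\theta_g\|_1^\gamma .
\]
Throughout, $\hat\theta$ is any global minimizer of $Q$ over $\mathbb R^{d_n}$. The oracle estimator $\tilde\theta$ minimizes $L^c$ over vectors supported on $S$. On the $\sqrt n$ scale, the slope of the penalty at an active group $g\ge1$ is
\[
\omega_g=\gamma\lambda_nm^{1-\gamma}\|\tc_g\|_1^{\gamma-1}/\sqrt n .
\]
Put $\omega_0=0$, $\omega=\max_{g\in S}\omega_g$ and $r_n=\omega\sqrt{d_1}$. For $w\in\mathbb R^{d_1}$, let $a^*(w)$ be the unique minimizer over $\mathbb R^{d_1}$ of
\[
V(a;w)=a^Tw+\tfrac12a^TH_Sa+\sum_{g\in S}\omega_g\big(\|\sqrt n\tc_g+a_g\|_1-\|\sqrt n\tc_g\|_1\big).
\]
This is the criterion $V_1$ of Kim et al.\ (2026), written in a form that also allows arbitrarily small nonzero coefficients within a group.

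\subsection{Asymptotic Properties}
Let $w_{kl}(X)=\max_{j,h}|\sum_gX_g\tc_{g;kl,jh}|$. Let $\kappa_n^2$ be the supremum of $E|\X_ku|^4/(E|\X_ku|^2)^2$ over $k$ and over $u$ supported on $S$ with $E|\X_ku|^2>0$. We use the conditions below, in which $M$ is a constant.
\begin{itemize}
\item[(C1)] $J_k\le M$ and $|X_g|\le M$. For unit vectors $v$, $E(X^Tv)^2\ge1/M$ and $E(X^Tv)^4\le M$.
\item[(C2)] Almost surely, $\max_j|\sum_gX_g\tc_{g;k,j}|+\sum_{l\ne k}w_{kl}(X)\le M$ for every $k$.
\item[(C3)] $d_n\to\infty$, $(Ks)^3\log^2(nd_n)/n\to0$ and $m\sqrt s/(\sqrt n\,b_n)\to0$.
\item[(C4)] $\omega=O(1)$, and
\[
\frac{\lambda_n}{n^{\gamma/2}(1+K^{\gamma-1}\log d_n)^{1-\gamma/2}}\to\infty,\qquad
\frac{\lambda_nm^{1-\gamma}}{n^{\gamma/2}r_n^{2-\gamma}}\to\infty .
\]
\item[(C5)] $\kappa_n\le M$, $\Sigma\succeq H_S/M$, and the sub-exponential norm of $U^Tu$ is at most $M\|u\|_H$ for $u$ supported on $S$.
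\end{itemize}
The constant in (C2) is arbitrary, so the outcomes may be strongly dependent. The first ratio in (C4) is that of Kim et al.\ (2026), with $d_n$ replaced by $1+K^{\gamma-1}\log d_n$. Conditions (C1) and (C2) always give $\kappa_n^2=O(Ks)$. Condition (C5) is needed only for the widest range of dimensions, and it holds in the following setting.

\begin{prop}\label{prop:c5}
Assume (C1) and (C2). Suppose that $\max_k\sum_{l\ne k}w_{kl}(X)\le1-1/M$ almost surely, and that $X_S$ is discrete with all atoms of probability at least $1/M$. Then (C5) holds with a larger constant.
\end{prop}

For random vectors in $\mathbb R^{d_1}$, we write $A_n\approx_dA_n'$ if $\sup_f|Ef(A_n)-Ef(A_n')|\to0$. The supremum is over functions bounded by 1 that are 1-Lipschitz for $\|\cdot\|_H$. This relation covers all contrasts $\mathbf c$ with $\mathbf c^TH_S^{-1}\mathbf c\le1$.

\begin{theorem}\label{thm:rate}
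Assume (C1)--(C4). There is a constant $C$ such that, with probability tending to one, $Q$ attains its minimum and every global minimizer satisfies $\sqrt n\|\hat\theta-\tilde\theta\|_H\le Cr_n$. Moreover,
\[
\|\hat\theta-\tc\|_H=O_p(\sqrt{d_1/n}).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Assume (C1)--(C4), and let $e_n=r_n(m/b_n+\kappa_nr_n)/\sqrt n$.
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\{g\ge1:\hat\theta_g\ne0\}=S\setminus\{0\}$.
\item $\|\sqrt n(\hat\theta_S-\tc_S)-a^*(W_{nS})\|_H=o_p(1)+O_p(e_n)$.
\item Suppose also that either (C5) holds or $d_1\log n=o(\sqrt n)$. If $e_n\to0$, then
\begin{equation}\label{L1}
\sqrt n(\hat\theta_S-\tc_S)\approx_d\operatorname{argmin}_aV(a;W),\qquad W\sim N(0,\Sigma).
\end{equation}
If $r_n\to0$, then
\begin{equation}\label{L2}
\sqrt n(\hat\theta_S-\tc_S)\approx_dN(0,H_S^{-1}\Sigma H_S^{-1}).
\end{equation}
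\end{enumerate}
\end{theorem}

To compare with the earlier theorem, let $\tc_S$ and the law of $(X_S,Y)$ be fixed, and let $\lambda_n/\sqrt n\to\lambda_0$. Then $e_n\to0$, and $V$ converges to $V_1$ uniformly on compact sets. For $d_n\to\infty$, conditions (C3) and (C4) reduce to $\lambda_n/\{n^{\gamma/2}(\log d_n)^{1-\gamma/2}\}\to\infty$. For covariates satisfying (C1), with $\gamma=1/2$ and $\lambda_0>0$, the conclusions of Kim et al.\ (2026) therefore hold when $\log p=o(n^{1/3})$, in place of $p=o(n^{1/4})$.

Appendix \ref{app:A} contains the proof of Proposition \ref{prop:c5}, and Appendix \ref{app:B} those of the two theorems and the next corollary.

\subsection{Choice of the Tuning Parameter}
We now let the number of outcomes grow. The natural signal size is $b_n\asymp K$. It arises, for example, when each active covariate has an effect of constant size on a fixed fraction of the outcomes.

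\begin{cor}\label{cor}
Assume (C1) and (C2), with $d_n\to\infty$, $s=O(1)$, $b_n\asymp K$ and $\log p=O(\log n)$. Take
\[
\lambda_n=\varrho_nn^{\gamma/2}(1+K^{\gamma-1}\log d_n)^{1-\gamma/2},
\]
where $\varrho_n\to\infty$ sufficiently slowly.
\begin{enumerate}[label=(\roman*)]
\item Let $\gamma\le1/2$. Under (C5), if $m^{(3-\gamma)/(2-\gamma)}/n\to0$, then selection is consistent and \eqref{L1} holds. Without (C5), the same is true if $m\log n=o(\sqrt n)$.
\item For any $\gamma\in(0,1)$, if $m^{(2-\gamma)/(1-\gamma)}/n\to0$, then selection is consistent and \eqref{L2} holds.
\end{enumerate}
\end{cor}

At $\gamma=1/2$, the two exponents are $5/3$ and $3$.

\section{Sharpness of the Thresholds}\label{sec:sharp}
In this section, we show that both exponents are attained in a simple model.

\subsection{Framework}
Let the outcomes be binary, and let $X_1,\dots,X_p$, $p\ge2$, be independent uniform signs. Given $X$, let the outcomes be independent with log odds $\eta X_1$, where $0<\eta\le1$. Then $S=\{0,1\}$ and $b_n=\eta K$. Conditions (C1) and (C2) hold, and (C5) follows from Proposition \ref{prop:c5}. We take $K\to\infty$ with $K^3\log^2(nd_n)/n\to0$. For polynomial $p$, this range contains both critical scalings of Corollary \ref{cor}.

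\subsection{Result}
\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$ and $\bar\omega<\infty$. There is $\eta>0$ such that the following holds in the model above. Let $\lambda_n>0$ be any sequence with $\omega\le\bar\omega$ for which $P(\hat\theta_g=0\text{ for all }g\ge2)\to1$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\liminf\lambda_nn^{-\gamma/2}>0$;
\item \eqref{L1} fails unless $m^{(3-\gamma)/(2-\gamma)}/n\to0$;
\item \eqref{L2} fails unless $m^{(2-\gamma)/(1-\gamma)}/n\to0$.
\end{enumerate}
\end{theorem}

The bound on $\omega$ corresponds to the assumption $\lambda_n=O(\sqrt n)$ of the fixed-dimensional theory. Both failures are visible in a single contrast, the average of the association intercepts. In (iii), the penalty shifts this contrast. In (ii), estimation noise inflates $\|\hat\theta_1\|_1$ and thereby lowers the slope of the penalty, so that $V$ predicts the wrong shift. The proof is in Appendix \ref{app:C}.

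\section{Conclusion}\label{sec:conc}
In this paper, we have extended the selection consistency and the limit law of the group bridge composite likelihood estimator to global minimizers, many outcomes and exponentially many covariates. For $\gamma=1/2$, the thresholds in the group size are $m^{5/3}=o(n)$ for the penalized limit law and $m^3=o(n)$ for the centered normal law. Between them, an unpenalized refit on the selected covariates restores the normal law under (C5), since it equals $\tilde\theta$ with probability tending to one.

Several questions remain. For $\gamma>1/2$, our sufficient condition for \eqref{L1} does not match the necessary one. We do not claim that the dependence on $s$ is optimal, and we have assumed bounded covariates. Finally, we have not shown that the MM algorithm of Kim et al.\ (2026) reaches a global minimizer.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
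Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 1931--1946.

Cheng, J., Levina, E., Wang, P. and Zhu, J. (2014). A sparse Ising model with covariates. \emph{Biometrics} 70, 943--953.

Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395.

G\"otze, F., Sambale, H. and Sinulis, A. (2019). Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.} 24.

Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. \emph{Statist. Sci.} 27, 481--499.

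Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014). Group selection in the Cox model with a diverging number of covariates. \emph{Statist. Sinica} 24, 1787--1810.

Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. \emph{Biometrika} 96, 339--355.

Kim, S., Xiao, L., An, X. and Lu, W. (2026). Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. arXiv:2608.01685.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Ann. Statist.} 28, 1356--1378.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

Marton, K. (2015). Logarithmic Sobolev inequalities in discrete product spaces: a proof by a transportation cost distance. arXiv:1507.02803.

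Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Roach, L., Li, Q., Wang, N. and Gao, X. (2025). High-dimensional covariate-dependent discrete graphical models and dynamic Ising models. arXiv:2511.14123.

Sambale, H. and Sinulis, A. (2020). Logarithmic Sobolev inequalities for finite spin systems and applications. \emph{Bernoulli} 26, 1863--1890.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.

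Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.

Zhao, H., Molstad, A. J. and Rothman, A. J. (2024). Subspace decompositions for association structure learning in multivariate categorical response regression. arXiv:2410.04356.
\par\endgroup

\appendix
\section{Properties of the Conditional Model}\label{app:A}
Positive constants $c$ and $C$ depend only on $M$, $\gamma$ and the bound on $\omega$, and may change from line to line. We abbreviate ``with probability tending to one'' to w.h.p., and write $\Pn$ for the sample mean.

Let $u^{(k)}$ be the part of $u$ that enters $\X_ku$, and let $u^{(k,j)}$ be the part that enters its entry $\X_{k,j}u$. Each coordinate belongs to one or two of the $u^{(k)}$. Give coordinate $t$ the weight $\varpi_t=K$ if it is a main effect and $\varpi_t=1$ otherwise. Define
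\[
N(u)^2=\sum_tu_t^2/\varpi_t,\qquad N_k(u)=N(u^{(k)}),\qquad\|u\|_{(k)}^2=E|\X_ku|^2 .
\]
By (C2), all conditional probabilities are at least $c$, so $\|u\|_H^2\asymp\sum_k\|u\|_{(k)}^2$. If $u$ is supported on $s'$ groups, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
|\X_ku|\le C\|u^{(k)}\|_1\le C\sqrt{Ks'}N_k(u),\qquad|U^Tu|\le C\|u\|_1\le C\sqrt{ms'}N(u).
\end{equation}

\begin{lemma}\label{lem:geom}
Under (C1) and (C2), for all $u$, $k$ and $j$,
\[
P\{|\X_{k,j}u|\ge cN(u^{(k,j)})\}\ge c,\qquad E(U^Tu)^2\le C\|u\|_H^2 .
\]
In particular, $N_k(u)\le C\|u\|_{(k)}$, $N(u)\le C\|u\|_H$ and $\kappa_n^2\le CKs$.
\end{lemma}

\begin{proof}
We work conditionally on $X$ until the last paragraph. A subscript $l$ on $E$, $\operatorname{var}$ or $\operatorname{cov}$ means that we also condition on $Y_{-l}$.

Consider functions $f_k=f_{k0}+\sum_{l\ne k}f_{kl}(Y_l)\in\mathbb R^{J_k-1}$ with $f_{kl}(1)=0$. Put $\sigma_{kl}=\max_h|f_{kl}(h)|$ and $T_k=\xi_k^Tf_k$. For $k\ne l$, let $T_k'$ be $T_k$ with $Y_l$ set to 1, and let $T_l'$ be $T_l$ with $Y_k$ set to 1. Since $E_kT_k=E_lT_l=0$, we have $ET_k'T_l=ET_kT_l'=0$. Hence
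\[
ET_kT_l=E(T_k-T_k')(T_l-T_l')-E(T_l'E_kT_k').
\]
Changing $Y_l$ moves the conditional probabilities of $Y_k$ by at most $Cw_{kl}$. Therefore
\[
|T_k-T_k'|\le C(\sigma_{kl}+w_{kl}|f_k|),\quad|E_kT_k'|\le Cw_{kl}(|f_k|+\sigma_{kl}),\quad|T_l'|\le C(|f_l|+\sigma_{lk}).
\]
Thus $|ET_kT_l|\le C\{\sigma_{kl}^2+\sigma_{lk}^2+w_{kl}E(|f_k|^2+|f_l|^2)\}$. Summing and using (C2),
\begin{equation}\label{eq:var}
E\Big(\sum_k\xi_k^Tf_k\Big)^2\le C\sum_kE|f_k|^2+C\sum_{k\ne l}\sigma_{kl}^2 .
\end{equation}

Next let $F=F_0+\sum_{l}F_l(Y_l)$ be scalar, with $F_l(1)=0$, and put $\sigma^2=\sum_{l,h}F_l(h)^2$. Suppose $\sigma>0$. By \eqref{eq:var} with constant $f_k$, the variable $T=\sum_l(F_l-E_lF_l)$ has $ET^2\le C\sigma^2$. Also
\[
E\{T\tanh(F/\sigma)\}=\sum_lE\operatorname{cov}_l\{F_l,\tanh(F/\sigma)\}\ge c\sigma P(|F|\le\sigma).
\]
Indeed, each covariance is nonnegative. When $|F|\le\sigma$, changing $Y_l$ keeps $|F|\le3\sigma$, so the $l$th covariance is then at least $c\sum_hF_l(h)^2/\sigma$. With $x=E\min(F^2/\sigma^2,1)$, the Cauchy--Schwarz inequality gives $c(1-x)\le C\sqrt x$. So $x\ge c$, and $P(|F|\ge c\sigma)\ge c$.

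Let $\bar\sigma^2=F_0^2/K+\sigma^2$. If $|F_0|\le2\sqrt K\sigma$, then $\sigma\ge\bar\sigma/\sqrt5$. Otherwise $|F|\ge|F_0|/2\ge\bar\sigma/\sqrt5$ surely. In both cases
\begin{equation}\label{eq:ball}
P(|F|\ge c\bar\sigma\mid X)\ge c .
\end{equation}

Now average over $X$. For $F=\X_{k,j}u$, (C1) and Minkowski's inequality give $E\bar\sigma^2\ge cN(u^{(k,j)})^2$ and $E\bar\sigma^4\le CN(u^{(k,j)})^4$. The Paley--Zygmund inequality and \eqref{eq:ball} prove the first claim, and with it the bounds on $N_k$ and $N$. The bound on $\kappa_n$ follows from \eqref{eq:l1}. For $f_k=\X_ku$, (C1) gives $E\sum\sigma_{kl}^2\le CN(u)^2$, so \eqref{eq:var} proves the second claim.
\end{proof}

\paragraph*{Proof of Proposition \ref{prop:c5}}
Condition on $X$. Changing $Y_l$ adds to the predictors of $Y_k$ a vector with oscillation at most $4w_{kl}$. This moves its conditional law by at most $w_{kl}$ in total variation. The Dobrushin matrix therefore has spectral norm at most $1-1/M$.

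For a law on a finite product space with this property, and with conditional probabilities at least $c$, the Gibbs sampler satisfies a dimension-free logarithmic Sobolev inequality (Marton, 2015; G\"otze et al., 2019; Sambale and Sinulis, 2020). As shown in the last two papers, it follows that
\begin{equation}\label{eq:lsi}
\operatorname{var}F\le C\sum_lE\operatorname{var}_lF,\qquad
\|F-EF\|_{L^r}\le C\sqrt r\,\Big\|\Big\{\sum_l(\partial_lF)^2\Big\}^{1/2}\Big\|_{L^r}\quad(r\ge2).
\end{equation}
Here $\partial_lF$ is the largest absolute change of $F$ when $Y_l$ is altered.

Let $u$ be supported on $S$, and put $f_k=\X_ku$ and $T=\sum_k\xi_k^Tf_k=-U^Tu$. By \eqref{eq:ball}, $\sum_l\sigma_{kl}^2\le C\|f_k\|_{L^2}^2$. So \eqref{eq:lsi} gives $\|f_k\|_{L^r}\le C\sqrt r\|f_k\|_{L^2}$. Moreover,
\[
\partial_lT\le C|f_l|+C\sum_{k\ne l}w_{kl}(|f_k|+\sigma_{kl})+C\max_h\Big|\sum_{k\ne l}\xi_k^Tf_{kl}(h)\Big| .
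\]
The last sum is centered, and altering $Y_j$ changes it by at most $C\sigma_{jl}+C\sum_kw_{kj}\sigma_{kl}$, where diagonal entries are zero. By \eqref{eq:lsi}, its $L^r$ norm is at most $C(r\sum_k\sigma_{kl}^2)^{1/2}$. Minkowski's inequality and \eqref{eq:lsi} now give $\|T\|_{L^r}\le Cr(\sum_k\|f_k\|_{L^2}^2)^{1/2}$. Conditional second moments are at most $M$ times the unconditional ones, which proves the first and third parts of (C5).

Finally, let $F$ be the potential of the Markov field with parameter $u$, so that $F-E_kF=\xi_k^Tf_k$. Then $\mathcal E=\sum_kE\operatorname{var}_kF=E(TF)\le\|T\|_{L^2}(C\mathcal E)^{1/2}$ by \eqref{eq:lsi}. Thus $\mathcal E\le CET^2$, and averaging over $X$ gives $\|u\|_H^2\le Cu^T\Sigma u$. \qed

\section{Proof of the Asymptotic Properties}\label{app:B}
We use the local parameter $a=\sqrt n(\theta-\tc)$, with values $\hat a$ and $\tilde a$ at $\hat\theta$ and $\tilde\theta$. Put
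\[
q=Ks,\qquad\tau=\sqrt{(\log d_n)/n},\qquad\Lambda=\lambda_nm^{1-\gamma}n^{-\gamma/2},\qquad\Delta^2=1+K^{\gamma-1}\log d_n .
\]
By (C4),
\begin{equation}\label{eq:Lam}
m^{1-\gamma}+K^{1-\gamma}(\log d_n)^{1-\gamma/2}\le Cm^{1-\gamma}\Delta^{2-\gamma}=o(\Lambda),\qquad r_n^{2-\gamma}=o(\Lambda).
\end{equation}
Let $L_n(a)=L^c(\tc+a/\sqrt n)-L^c(\tc)$, and let $L_{nk}$ be the contribution of outcome $k$. Then $Q(\theta)-Q(\tc)$ equals $Q_n(a)=L_n(a)+B_1(a)-B_1(0)+B_2(a)$, where
\[
B_1(a)=\Lambda\sum_{g\in S\setminus\{0\}}\|\sqrt n\tc_g+a_g\|_1^\gamma,\qquad B_2(a)=\Lambda\sum_{g\notin S}\|a_g\|_1^\gamma .
\]
Finally, set $\bar a=-H_S^{-1}W_{nS}$, $R(a)=\nabla L_n(a)-W_n-Ha$ and $\|w\|_*^2=w_S^TH_S^{-1}w_S$. Conditions (C1)--(C3) are in force throughout. The scalar concentration and contraction inequalities used below can be found in Boucheron et al.\ (2013).

For $x\ge0$, let $\varphi(x)=\min(x^2,\sqrt n\,x)$. It satisfies $\varphi(x+y)\le4\varphi(x)+4\varphi(y)$, and $\epsilon^2\varphi(x)\le\varphi(\epsilon x)\le\epsilon\varphi(x)$ for $0\le\epsilon\le1$. Also
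\begin{equation}\label{eq:young}
yx\le\epsilon\varphi(x)+y^2/\epsilon\qquad\text{when }0\le y\le\epsilon\sqrt n .
\end{equation}

\begin{lemma}\label{lem:curv}
Let $D(u)=\sum_k\{\Pn\varphi(|\X_ku|)+\varphi(N_k(u))\}$. W.h.p., for all $u$ and all $a$ with $\max_{i,k}|\X_{ik}a|\le\sqrt n$,
\[
L_n(a+u)-L_n(a)-\nabla L_n(a)^Tu\ge cD(u)-C\sum_k\varphi(\tau\|u^{(k)}\|_1).
\]
\end{lemma}

\begin{proof}
The function $A$ is convex, and strongly convex on bounded sets. The left side is therefore at least $c\sum_k\Pn\varphi(|\X_ku|)$.

Let $c_0$ be the constant in the first claim of Lemma \ref{lem:geom}. Choose a Lipschitz function $\chi$ with $I(|x|\ge c_0)\le\chi(x)\le I(|x|\ge c_0/2)$. By symmetrization and contraction, the supremum of $|(\Pn-E)\chi(\X_{k,j}u)|$ over $\tau\|u^{(k,j)}\|_1\le\epsilon$ has mean at most $C\epsilon$. By the bounded differences inequality, w.h.p.\ it is at most $C\epsilon+\epsilon$ for all $k$ and $j$.

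Fix $\epsilon$ small. By homogeneity and Lemma \ref{lem:geom}, $\Pn\varphi(|\X_{k,j}u|)\ge c\varphi(N(u^{(k,j)}))$ whenever $\tau\|u^{(k,j)}\|_1\le\epsilon N(u^{(k,j)})$. In the opposite case, $\varphi(N(u^{(k,j)}))\le\epsilon^{-2}\varphi(\tau\|u^{(k)}\|_1)$. Apply this to the $j$ that maximizes $N(u^{(k,j)})$.
\end{proof}

\begin{lemma}\label{lem:oracle}
\begin{enumerate}[label=(\alph*)]
\item W.h.p., for all $k$ and all $u$ supported on $S$, we have $\Pn|\X_ku|^2\asymp\|u\|_{(k)}^2$, $\Pn|\X_ku|^4\le C\kappa_n^2\|u\|_{(k)}^4$ and
\[
|u^T\{\nabla^2L_n(0)-H\}u|\le C\sqrt{q(\log n)/n}\,\|u\|_H^2 .
\]
\item $\|\bar a\|_H=O_p(\sqrt{d_1})$ and $\sum_k\Pn|\X_k\bar a|^4=O_p(Kq^2)$. For any random $a$ supported on $S$ with $\|a\|_H=O_p(\sqrt{d_1})$,
\begin{equation}\label{eq:rem}
\|R(a)\|_*\le o_p(1)+C\kappa_nn^{-1/2}\Big(\sum_k\|a-\bar a\|_{(k)}^4\Big)^{1/2}.
\end{equation}
\item The oracle estimator exists w.h.p., $\|\tilde a-\bar a\|_H=o_p(1)$, and $\max_{i,k}|\X_{ik}\tilde a|=o_p(\sqrt n)$.
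\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:l1} and Lemma \ref{lem:geom}, $|\X_ku|^2\le Cq\|u\|_{(k)}^2$. The two quadratic bounds follow from the matrix Bernstein inequality (Tropp, 2012), applied to each $k$. For fixed $u$ with $\|u\|_{(k)}=1$, Bernstein's inequality gives $\Pn|\X_ku|^4\le2\kappa_n^2+Cq^2x/n$ with probability at least $1-e^{-x}$. Take $x=C(q+\log n)$ and a union bound over $k$ and a $1/2$-net of the unit sphere. Since $(\Pn|\X_ku|^4)^{1/4}$ is a seminorm and $q^2x=o(n)$, the bound extends to all $u$.

(b) Lemma \ref{lem:geom} gives $E\|\bar a\|_H^2=\operatorname{tr}(H_S^{-1}\Sigma)\le Cd_1$. Given subject 1, each entry of $\X_{1k}\bar a$ has the form $n^{-1/2}\sum_iU_i^Tv$, where $v$ is supported on $S$ and $\|v\|_H^2\le Cq$. Each term of this sum is at most $C\sqrt{d_1q/n}\le C\sqrt q$ in absolute value. The terms with $i\ge2$ are independent and centered, with total variance at most $Cq$. Hence $E|\X_{1k}\bar a|^4\le Cq^2$.

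Taylor's theorem, the Cauchy--Schwarz inequality and (a) give
\[
\|R(a)\|_*\le C\sqrt{q(\log n)/n}\,\|a\|_H+Cn^{-1/2}\Big(\sum_k\Pn|\X_ka|^4\Big)^{1/2}.
\]
Write $a=\bar a+(a-\bar a)$ and use $Kq^2\log n=o(n)$ to obtain \eqref{eq:rem}.

(c) Consider the vectors $a$ supported on $S$ with $\|a-\bar a\|_H\le1$. On this ball, $\max_{i,k}|\X_{ik}a|=O_p(\sqrt{qd_1})=o_p(\sqrt n)$. The restricted Hessian is therefore at least $cH_S$ there. Also $\|\nabla L_n(\bar a)\|_*=\|R(\bar a)\|_*=o_p(1)$. The claim follows by convexity.
\end{proof}

\begin{lemma}\label{lem:score}
Assume (C4), and let $G=\nabla L_n(\tilde a)$. W.h.p., $\|G\|_\infty\le C\sqrt{\log d_n}$ and, uniformly in $u$,
\[
|G^Tu|\le o(1)\{B_2(u)+N(u)^2\}.
\]
\end{lemma}

\begin{proof}
Let $\bar G=W_n+H\bar a$. We first show that $\|G-\bar G\|_\infty=o_p(1)$. By Hoeffding's inequality, w.h.p.\ all entries of $\nabla^2L_n(0)-H$ are at most $C\tau$ in absolute value. Each coordinate enters at most two outcomes, so
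\[
\|G-\bar G\|_\infty\le C\max_k\big\{\Pn|\X_k(\tilde a-\bar a)|+\tau\|\bar a^{(k)}\|_1+n^{-1/2}\Pn|\X_k\bar a|^2\big\}.
\]
By Lemma \ref{lem:oracle}, this is $o_p(1)+O_p(\tau\sqrt{Kq^2})=o_p(1)$.

Let $u$ be supported on one inactive group. Then $\bar G^Tu=n^{-1/2}\sum_iU_i^T(u-\Pi u)$, where $\Pi$ is the $H$-orthogonal projection onto vectors supported on $S$. The variables $U_i^T(u-\Pi u)$ are centered, have variance at most $C\|u\|_H^2$, and are bounded by $C\sqrt{d_1}\|u\|_H$. Put $\nu=(2-\gamma)/(1-\gamma)$. Since $d_1\log d_n=o(n)$, Bernstein's inequality gives $E|\bar G_t|^\nu\le C$ for each coordinate, and $\|\bar G\|_\infty\le C\sqrt{\log d_n}$ w.h.p.

For $g\notin S$, let $Z_g=(\sum_t\varpi_t|\bar G_t|^\nu)^{1/\nu}$, where $t$ runs over group $g$. Then $EZ_g\le Cm^{1/\nu}$. By duality, $Z_g$ is the supremum of $\bar G^Tu$ over $u$ in that group with $\sum_t\varpi_t|u_t/\varpi_t|^{2-\gamma}\le1$. For such $u$, H\"older's inequality gives
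\[
\|u\|_H^2\le C\sum_k\|u^{(k)}\|_1^2\le CK^{2/\nu}.
\]
By Talagrand's inequality for suprema, with probability at least $1-e^{-x}$,
\[
Z_g\le2EZ_g+CK^{1/\nu}\big(\sqrt x+x\sqrt{d_1/n}\big).
\]
Take $x=2\log d_n$. By \eqref{eq:Lam}, w.h.p.\ $\max_gZ_g^{2-\gamma}=o(\Lambda)$. Replacing $\bar G$ by $G$ adds at most $Cm^{1/\nu}$ to $Z_g$, so the same bound holds for $G$. Two applications of H\"older's inequality now give
\[
|G_g^Tu_g|\le o(1)\big\{\Lambda\|u_g\|_1^\gamma N(u_g)^{2(1-\gamma)}\big\}^{1/(2-\gamma)}\le o(1)\{\Lambda\|u_g\|_1^\gamma+N(u_g)^2\}.
\]
Sum over $g\notin S$ and use $G_S=0$.
\end{proof}

The next lemma rules out distant minimizers without losing a logarithmic factor in $\lambda_n$.

\begin{lemma}\label{lem:global}
Assume (C4). W.h.p., the set $\mathcal A=\{a:Q_n(a)\le0\}$ is compact and $\sup_{\mathcal A}B_2=o(n/\log d_n)$.
\end{lemma}

\begin{proof}
By (C2), $\|\tc\|_H\le C\sqrt K$, so $\|\tc\|_1\le C\sqrt{Kd_1}$. Hence, by (C3),
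\[
B_1(0)\le C\omega\sqrt n\|\tc\|_1=o(n/\log d_n).
\]

We first bound $\mathcal A$. Since $L_n\ge-CnK$, the penalty is at most $Cn^2$ on $\mathcal A$. As $\Lambda\ge1$, the groups $g\ge1$ of $a$ have total $\ell_1$ norm at most $n^C$. The function $L_n$ is $C\sqrt n$-Lipschitz for $\|\cdot\|_1$, so the intercept group $a_0$ satisfies $L_n(a_0)\le n^C$. Lemma \ref{lem:curv} and the Hoeffding bound $\|W_n\|_\infty\le C\sqrt{\log d_n}$ give
\[
L_n(a_0)\ge\sum_k\big\{c\varphi(N_k(a_0))-C\sqrt{K\log d_n}\,N_k(a_0)\big\}.
\]
By \eqref{eq:young}, $\|a\|_1\le n^{C_1}$ on $\mathcal A$ for a constant $C_1$. Thus $\mathcal A$ is compact.

Fix $k$, and consider integer vectors $z$ indexed like $a^{(k)}$, with $\|z_S\|_\infty\le n^{C_1}+1$. The number of vectors in $\mathbb Z^j$ with $\ell_1$ norm at most an integer $x\ge1$ is at most $\binom{2j+x}{x}$, and
\[
\log\binom{2j+x}{x}\le2j\log\Big(1+\frac x{2j}\Big)+x\log\Big(1+\frac{2j}x\Big)\le Cj^{1-\gamma}x^\gamma .
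\]
Each group has at most $CK$ coordinates in $a^{(k)}$. Define
\[
\mathcal L(z)=C_2q\log n+C_2(K^{1-\gamma}+\log d_n)\sum_{g\notin S}\|z_g\|_1^\gamma .
\]
For large $C_2$, each inactive group contributes a factor of at most $1+1/d_n$ to $\sum_ze^{-\mathcal L(z)}$, and the whole sum is at most $n^{-2}$. Now $\exp\{-L_{nk}(\Delta z)\}$ is a conditional likelihood ratio and has mean one. By Markov's inequality, w.h.p.\ $L_{nk}(\Delta z)\ge-\mathcal L(z)$ for all $k$ and $z$.

Given $a\in\mathcal A$, round the coordinates of $a^{(k)}/\Delta$ to neighboring integers, independently and without bias. Call the result $z$, and write $E'$ for the expectation over the rounding. Then $E'|z_t|=|a_t|/\Delta$ and $\operatorname{var}'z_t\le\min(1,|a_t|/\Delta)$. The sum of these variances over an inactive group is at most $CK^{1-\gamma}(\|a_g^{(k)}\|_1/\Delta)^\gamma$. Since $\nabla^2A\preceq I$ and the covariates are bounded,
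\[
E'L_{nk}(\Delta z)\le L_{nk}(a)+C\Delta^2\sum_t\operatorname{var}'z_t .
\]
Use Jensen's inequality for $E'\mathcal L(z)$, and note that $K^{1-\gamma}+\log d_n=K^{1-\gamma}\Delta^2$. This gives
\[
L_{nk}(a)\ge-Cq\log(nd_n)-CK^{1-\gamma}\Delta^{2-\gamma}\sum_{g\notin S}\|a_g^{(k)}\|_1^\gamma .
\]
By concavity, $\sum_k\|a_g^{(k)}\|_1^\gamma\le K^{1-\gamma}(2\|a_g\|_1)^\gamma$. Summing over $k$ and using \eqref{eq:Lam}, we obtain $L_n(a)\ge-Cd_1\log(nd_n)-B_2(a)/2$. Thus, on $\mathcal A$,
\[
B_2(a)\le2B_1(0)+Cd_1\log(nd_n)=o(n/\log d_n).\qedhere
\]
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:rate} and Theorem \ref{thm:main} (i)}
We work on the events of the preceding lemmas. By Lemma \ref{lem:global}, a global minimizer $\hat a$ exists, and $B=B_2(\hat a)$ is $o(n/\log d_n)$. Put $u=\hat a-\tilde a$.

Let $s'$ be the number of inactive groups with $\|u_g\|_1>m$. Since $\Lambda\ge m^{1-\gamma}$, we have $s'\le B/m$, and the other inactive groups have total $\ell_1$ norm at most $B$. Therefore
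\begin{equation}\label{eq:split}
\|u^{(k)}\|_1\le C\sqrt{K(s+s')}\,N_k(u)+x_k,\qquad x_k\ge0,\quad\sum_kx_k\le2B .
\end{equation}
Both $\tau^2K(s+s')$ and $\tau^2B$ tend to zero. Hence $\sum_k\varphi(\tau\|u^{(k)}\|_1)\le o(1)\{D(u)+B\}$.

By \eqref{eq:l1} and (C3), $\max_g\|\tilde a_g\|_1=O_p(m\sqrt s)=o_p(\sqrt n\,b_n)$. The inequality $x^\gamma-y^\gamma\le x^{\gamma-1}|x-y|$ then gives $B_1(\tilde a)-B_1(\hat a)\le C\omega\|u_S\|_1$ w.h.p. From $Q_n(\hat a)\le Q_n(\tilde a)$ and Lemma \ref{lem:curv},
\begin{equation}\label{eq:basic}
cD(u)+B/2\le|G^Tu|+C\omega\|u_S\|_1 .
\end{equation}

We use \eqref{eq:basic} twice. First, its right side is at most $C\sqrt{\log d_n}\|u\|_1$. By \eqref{eq:split} and \eqref{eq:young}, $D(u)\le C(d_1+B)\log d_n=o(n)$. So every $N_k(u)$ is below $\sqrt n$, and $D(u)\ge N(u)^2$. Second, by Lemma \ref{lem:score}, the right side is at most $o(1)\{B+N(u)^2\}+Cr_nN(u)$. It follows that
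\[
D(u)+B\le Cr_n^2 .
\]

Let $x=\|\hat a_{S^c}\|_1$. Then $\Lambda x^\gamma\le B\le Cr_n^2$, so $x\le r_n$ for large $n$ by \eqref{eq:Lam}. Hence $|\X_{ik}u|\le C\sqrt q\,r_n=o(\sqrt n)$, and $\sum_k\Pn|\X_ku|^2\le D(u)$. The inactive part satisfies $\sum_k\Pn|\X_ku_{S^c}|^2\le Cx^2$. Thus $\sum_k\Pn|\X_ku_S|^2\le Cr_n^2$. Lemmas \ref{lem:oracle}(a) and \ref{lem:score} give
\[
\|u_S\|_H\le Cr_n,\qquad\|\nabla L_n(\hat a_S)\|_\infty\le C(\sqrt{\log d_n}+r_n).
\]
Now use $Q_n(\hat a)\le Q_n(\hat a_S)$ and the convexity of $L_n$:
\[
\Lambda x^\gamma\le L_n(\hat a_S)-L_n(\hat a)\le C(\sqrt{\log d_n}+r_n)x .
\]
If $x>0$, this gives $\Lambda\le C(\sqrt{\log d_n}+r_n)^{2-\gamma}$, contrary to \eqref{eq:Lam}. So $x=0$ and $\|\hat a-\tilde a\|_H\le Cr_n$.

Since $r_n=O(\sqrt{d_1})$, Lemma \ref{lem:oracle} gives $\|\hat a\|_H=O_p(\sqrt{d_1})$. Finally, $\max_g\|\hat a_g\|_1=o_p(\sqrt n\,b_n)$, so w.h.p.\ no active group vanishes. \qed

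\paragraph*{Proof of Theorem \ref{thm:main} (ii)}
Let $\hat\omega_g$ be $\omega_g$ with $\hat\theta_g$ in place of $\tc_g$, and let $\hat\omega_0=0$. The active groups are nonzero, so the first-order conditions are
\[
\nabla_gL_n(\hat a)+\hat\omega_g\hat z_g=0,\qquad g\in S,
\]
where $\hat z_g$ is a subgradient of $\|\cdot\|_1$ at $\hat\theta_g$. The vector with blocks $-R_g(\hat a)+(\omega_g-\hat\omega_g)\hat z_g$ is therefore a subgradient of $V(\cdot\,;W_{nS})$ at $\hat a$. As $V$ is 1-strongly convex for $\|\cdot\|_H$, the dual norm of this vector bounds $\|\hat a-a^*(W_{nS})\|_H$.

By \eqref{eq:rem} and Theorem \ref{thm:rate}, $\|R(\hat a)\|_*=o_p(1)+O_p(\kappa_nr_n^2/\sqrt n)$. By the mean value theorem and \eqref{eq:l1}, uniformly over $\|v\|_H\le1$,
\[
\sum_{g\in S}|\omega_g-\hat\omega_g|\,\|v_g\|_1\le\frac{C\omega}{\sqrt n\,b_n}\sum_{g\in S}\|\hat a_g\|_1\|v_g\|_1\le\frac{C\omega m}{\sqrt n\,b_n}N(\hat a)N(v)=O_p\Big(\frac{r_nm}{\sqrt n\,b_n}\Big).
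\]
The two bounds prove (ii). \qed

\paragraph*{Remark}
If there are no inactive covariates, then $B=0$ and $G=0$, so Lemmas \ref{lem:score} and \ref{lem:global} are not needed. In that case, the bounds of Theorems \ref{thm:rate} and \ref{thm:main}(ii) hold for any global minimizer with (C4) weakened to $\omega=O(1)$.

\paragraph*{Proof of Theorem \ref{thm:main} (iii)}
The maps $w\mapsto a^*(w)$ and $w\mapsto-H_S^{-1}w$ are 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|_H$. Also $\|\hat a-\bar a\|_H=o_p(1)$ when $r_n\to0$. It thus suffices to couple $W_{nS}$ and $W$ so that $E\|W_{nS}-W\|_*^2\to0$. Write $\mathcal W_2$ for the quadratic Wasserstein distance.

Zhai (2018) proves that a normalized sum of $n$ independent copies of a centered vector in $\mathbb R^d$, with norm at most $\beta$, is within $5\sqrt d\beta(1+\log n)/\sqrt n$ of the matching Gaussian law in $\mathcal W_2$. Since $\|U\|_*\le C\sqrt{d_1}$, this settles the case $d_1\log n=o(\sqrt n)$.

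Under (C5), $\zeta=\Sigma^{-1/2}U_S$ is isotropic, $|\zeta|\le C\sqrt{d_1}$, and $\zeta^Tv$ has sub-exponential norm at most $C|v|$. Let $\Gamma_j=N(0,jI)$, and let $\mu_j$ be the convolution of $\Gamma_{j-1}$ with the law of $\zeta$. Let $\zeta'$ be an independent copy of $\zeta$. For $j\ge2$, a Gaussian integral gives $1+\chi^2(\mu_j,\Gamma_j)=E\exp(A_1+A_2)$, where
\[
A_1=\frac{j\,\zeta^T\zeta'}{j^2-1},\qquad A_2=-\frac{d_1}2\log(1-j^{-2})-\frac{|\zeta|^2+|\zeta'|^2}{2(j^2-1)} .
\]
Put $\epsilon=\sqrt{d_1}/j$. Then $A_1$ is centered with sub-exponential norm at most $C\epsilon$. Also $|A_2|\le C\epsilon^2$ and $EA_2+EA_1^2/2=O(d_1/j^4)$. Expanding the exponential gives $\chi^2(\mu_j,\Gamma_j)\le C\epsilon^3$ for $j\ge j_0=\lceil C\sqrt{d_1}\rceil$.

The transport inequality of Talagrand (1996) then yields
\[
\mathcal W_2(\mu_j,\Gamma_j)^2\le2j\,\mathrm{KL}(\mu_j,\Gamma_j)\le2j\,\chi^2(\mu_j,\Gamma_j)\le Cd_1^{3/2}/j^2 .
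\]
Convolution does not increase $\mathcal W_2$. By induction, the distance between $\Gamma_n$ and the law of a sum of $n$ copies of $\zeta$ is at most
\[
\sqrt{2j_0d_1}+\sum_{j=j_0+1}^nCd_1^{3/4}/j\le Cd_1^{3/4}\log n .
\]
This is $o(\sqrt n)$ by (C3). Since $\Sigma\preceq CH_S$, the required coupling exists. \qed

\paragraph*{Proof of Corollary \ref{cor}}
In each case $K\le n^{1/3-c}$ for large $n$, so (C3) holds. Along indices with $K^{1-\gamma}\le\log n$, the quantities $\omega$, $r_n$ and $e_n$ tend to zero at a polynomial rate, and Theorem \ref{thm:main} applies. We may therefore assume $\Delta=O(1)$. With $x=K/\sqrt n$,
\[
\Lambda\asymp\varrho_nK^{2-2\gamma},\qquad\omega\asymp\varrho_nx^{1-\gamma},\qquad r_n\asymp\varrho_nKx^{1-\gamma}.
\]

In (i), the growth condition says that $\epsilon_n=Kx^{2-\gamma}\to0$. Take $\varrho_n$ so that $\varrho_n\epsilon_n\to0$ and $\omega\to0$. Then
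\[
r_n^{2-\gamma}/\Lambda\asymp(\varrho_n\epsilon_n)^{1-\gamma}K^{2\gamma-1}\to0,
\]
so (C4) holds. Under (C5), $e_n\le C\varrho_n\epsilon_n\to0$. If instead $m\log n=o(\sqrt n)$, then $Kx\to0$, and hence $\epsilon_n\to0$. In this case $\kappa_n\le C\sqrt K$ gives $\kappa_nr_n^2/\sqrt n\le C\varrho_n^2(Kx)^{3/2}$, which tends to zero for slowly growing $\varrho_n$.

In (ii), the growth condition says that $Kx^{1-\gamma}\to0$. Thus $r_n\to0$ for slowly growing $\varrho_n$, and (C4) holds. Also $d_1\log n=o(\sqrt n)$, because $(2-\gamma)/(1-\gamma)>2$. \qed

\section{Proof of the Sharpness of the Thresholds}\label{app:C}
Constants in this appendix may also depend on $\eta$. Write $P(Y_k=2\mid X)=\frac12+\rho X_1$, where $\rho=\frac12\tanh(\eta/2)$. Put $v=\frac14-\rho^2$ and $m'=K(K-1)/2$.

W.h.p., $\hat\theta$ is a global minimizer for the model that contains only groups 0 and 1. The Remark in Appendix \ref{app:B} applies to that model. With $a^*=a^*(W_{nS})$, it gives
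\begin{equation}\label{eq:close}
\|\hat a\|_H=O_p(K),\qquad\|\hat a-a^*\|_H=O_p(1+K^2/\sqrt n)=o_p(\sqrt K).
\end{equation}
We will twice use the following law of large numbers. Given the covariates, statistics computed from disjoint pairs of outcomes are independent. An average over all pairs of statistics with bounded conditional second moments therefore has conditional variance $O(1/K)$.

\paragraph*{Proof of Theorem \ref{thm:sharp} (i)}
Let $g_{kl}=n^{-1/2}\sum_iX_{i2}\xi_{ik}\xi_{il}$. For $k<l$, these variables are uncorrelated with variance $v^2$, and $\sum_{k<l}g_{kl}^2=v^2m'\{1+o_p(1)\}$. Let $u$ lie in group 2, with zero main effects and with associations $\epsilon g_{kl}$. Then
\[
W_n^Tu=-2\epsilon\sum_{k<l}g_{kl}^2-\epsilon\sum_k\Big\{n^{-1/2}\sum_iX_{i2}(\tfrac12+\rho X_{i1})\xi_{ik}\Big\}\sum_{l\ne k}g_{kl}.
\]
The second term is $O_p(K^{3/2})$. Moreover,
\[
\|u\|_H^2\le C\epsilon^2\Big\{\sum_{k<l}g_{kl}^2+\sum_k\Big(\sum_{l\ne k}g_{kl}\Big)^2\Big\},
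\]
which has mean at most $C\epsilon^2m$, and $E\|u\|_1\le\epsilon m$. Fix $\epsilon$ small. By Markov's inequality, with probability bounded away from zero,
\[
W_n^Tu+\tfrac12\|u\|_H^2\le-cm,\qquad\|u\|_1\le Cm .
\]

Lemma \ref{lem:oracle}(a) also holds for the groups $\{0,1,2\}$. For $a$ supported on them with $\|a\|_H=O_p(K)$, we have $\max_{i,k}|\X_{ik}a|=o_p(\sqrt n)$. Taylor's theorem then gives $L_n(a)=W_n^Ta+\frac12\|a\|_H^2+o_p(m)$. Also $u^TH\hat a=0$ w.h.p., because $X_2$ is centered and independent of $(X_1,Y)$. So, with probability bounded away from zero,
\[
0\le Q_n(\hat a+u)-Q_n(\hat a)\le-cm/2+\Lambda(Cm)^\gamma .
\]
Hence $\Lambda\ge cm^{1-\gamma}$ for large $n$, which is (i). In particular,
\begin{equation}\label{eq:rlow}
r_n\ge cK(K/\sqrt n)^{1-\gamma}.
\end{equation}
\qed

\paragraph*{Proof of Theorem \ref{thm:sharp} (ii) and (iii)}
Denote the local main effects and associations by $(\alpha_k,\psi_{kl})$ in group 0 and by $(\beta_k,\delta_{kl})$ in group 1. Change coordinates to
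\[
\alpha_k'=\alpha_k+\sum_{l\ne k}(\tfrac12\psi_{kl}+\rho\delta_{kl}),\qquad\beta_k'=\beta_k+\sum_{l\ne k}(\rho\psi_{kl}+\tfrac12\delta_{kl}).
\]
Then $\X_ka=\alpha_k'+X_1\beta_k'+\sum_{l\ne k}(\psi_{kl}+X_1\delta_{kl})\xi_l$, and
\[
\|a\|_H^2=v\sum_k(\alpha_k'^2+\beta_k'^2)+2v^2\sum_{k<l}(\psi_{kl}^2+\delta_{kl}^2).
\]
The association coordinates of $\bar a$ are
\[
\bar\psi_{kl}=v^{-2}n^{-1/2}\sum_i\xi_{ik}\xi_{il},\qquad\bar\delta_{kl}=v^{-2}n^{-1/2}\sum_iX_{i1}\xi_{ik}\xi_{il}.
\]

If $\|a\|_H=O_p(K)$, then $\max_k|\beta_k|\le\sqrt KN(a)=o_p(\sqrt n)$, so the main effects of $X_1$ stay positive. For such $a$, w.h.p.\ $\|\sqrt n\tc_1+a_1\|_1=\sqrt n\eta K+\mathcal P(a)$, where
\[
\mathcal P(a)=\sum_k\beta_k+\sum_{k<l}|\delta_{kl}|=\sum_k\beta_k'+\sum_{k<l}(|\delta_{kl}|-\delta_{kl}-2\rho\psi_{kl}).
\]
On this region, $V$ separates in the new coordinates. The minimizer of the separated criterion differs from $\bar a$ by at most $C\omega$ in each coordinate. It therefore lies in the region w.h.p., and by convexity it equals $a^*$. Explicitly,
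\[
\psi_{kl}^*=\bar\psi_{kl}+\rho\omega/v^2,\qquad|\delta_{kl}^*|-\delta_{kl}^*=2(-\bar\delta_{kl}-\omega/v^2)_+ .
\]

Define the contrast $\mathbf c^Ta=v\sqrt{2/m'}\sum_{k<l}\psi_{kl}$, which has $\mathbf c^TH_S^{-1}\mathbf c=1$. Put
\[
t_n=\sqrt{2m'}\,\rho\omega/v\asymp r_n .
\]
The variable $\mathbf c^T\bar a$ has variance 2 and is a sum of independent centered terms of size $O(K/\sqrt n)$. It therefore converges to $N(0,2)$. The calculation of $a^*$ applies equally with the Gaussian vector $W$ in place of $W_{nS}$. Hence \eqref{L1} requires $\mathbf c^T\hat a-t_n\to N(0,2)$, while \eqref{L2} requires $\mathbf c^T\hat a\to N(0,2)$.

We now find the actual behavior of $\mathbf c^T\hat a$. The sums $\sum_k\beta_k'^*$ and $\sum_{k<l}\bar\psi_{kl}$ are $O_p(K)$. Let $Z$ be standard normal. The law of large numbers above and the central limit theorem, applied given the covariates, yield
\[
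\mathcal P(a^*)/m'=2E(Z/v-\omega/v^2)_+-2\rho^2\omega/v^2+o_p(1).
\]
As $\eta\to0$, we have $\rho\to0$ and $v\to1/4$. Choose $\eta$ so small that the deterministic part is bounded below by a positive constant for all $\omega\le\bar\omega$. By \eqref{eq:l1} and \eqref{eq:close}, $\mathcal P(\hat a)-\mathcal P(a^*)=o_p(m)$. The realized slope is $\hat\omega_1=\omega\{1+\mathcal P(\hat a)/(\sqrt n\eta K)\}^{\gamma-1}$. Thus w.h.p.
\begin{equation}\label{eq:slope}
cK/\sqrt n\le1-\hat\omega_1/\omega\le\tfrac12 .
\end{equation}

The coordinatewise bound on $a^*-\bar a$ and \eqref{eq:close} give $\max_k\|\hat a-\bar a\|_{(k)}=O_p(\sqrt K)$. By \eqref{eq:rem}, $\|R(\hat a)\|_*=o_p(1)+O_p(\sqrt{K^3/n})=o_p(1)$. The direction $H_S^{-1}\mathbf c$ raises each $\psi_{kl}$ by $1/(v\sqrt{2m'})$ and leaves $\alpha'$, $\beta'$ and $\delta$ unchanged. The first-order condition in this direction reads
\[
\mathbf c^T\hat a=\mathbf c^T\bar a+t_n\hat\omega_1/\omega+o_p(1).
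\]
Together with \eqref{eq:slope}, this gives, w.h.p.,
\[
\mathbf c^T\hat a-t_n\le\mathbf c^T\bar a-cr_nK/\sqrt n+o_p(1),\qquad\mathbf c^T\hat a\ge\mathbf c^T\bar a+cr_n+o_p(1).
\]
So \eqref{L1} forces $r_nK/\sqrt n\to0$, and \eqref{L2} forces $r_n\to0$. By \eqref{eq:rlow}, these imply $K^{3-\gamma}=o(n^{1-\gamma/2})$ and $K^{2-\gamma}=o(n^{(1-\gamma)/2})$, respectively. Since $m\asymp K^2$, these are the conditions in (ii) and (iii). \qed

\end{document}
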